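# Simulation from an Estimated Distribution with Bounded Likelihood Ratio: A Sharp Converse to the Second Moment Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample simulated from an estimated distribution behaves like real data in every procedure only if the two laws are close in total variation. We determine when this happens, up to a constant factor in the sample size, for every density estimator that is at most $B$ times the true density. Let $R$ be the inner product of the relative errors of two independently trained copies of the estimator. It is classical that $m$ simulated points are asymptotically valid if $Ee^{mR}\to1$ after training samples of vanishing probability are discarded. We prove that, as $m\to\infty$, this condition is also necessary with $cm$ in place of $m$, for every $c<c_B=(B\log B-B+1)/(B-1)^2$. The constant $c_B$ is optimal for every $B>1$.

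It follows that the chi-square method gives the sample complexity of every goodness-of-fit problem with a simple null hypothesis and likelihood ratios at most $B$, up to a factor depending only on $B$. For bounded densities, valid simulation by such an estimator implies two-sample testing, but not conversely. As an application, we find the critical simulated sample size for a beta kernel estimator with polynomial bandwidth when the density is positive, nonconstant and twice continuously differentiable.

**Keywords:** Smoothed bootstrap, Synthetic data, Second moment method, Goodness-of-fit test, Beta kernel.

## Introduction

A smooth estimate of a cumulative distribution function (CDF) is often built in order to simulate from it. Mansouri, Rastin and Mombeni (1) proposed a beta kernel estimator (BTKE) for a CDF on $(0,1)$, drew a large sample from it, and passed that sample to a density estimator in place of the data. They reported smaller errors in most cases and suggested that the device could serve in any estimation problem. Simulation cannot create information (see (2) for a recent discussion), so a guarantee covering every procedure must take another form: $m$ simulated points should behave like $m$ real points, whatever is done with them. We call the simulated sample valid when this holds, that is, when the two laws are close in total variation.

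Related questions were studied by Le Cam (3) and Mammen (4), and under the name of sample amplification by Axelrod et al. (5-6). Those works allow arbitrary transformations of the data. Here the estimator is given and the points are drawn independently from it, so their law is a mixture of product measures.

The usual tool for comparing a mixture with a product measure is the second moment, or chi-square, method (7-8). It gives a sufficient condition for closeness, whose accuracy is then checked model by model. For example, Banks et al. (9) showed that it is within a factor $\sqrt2$ of the detection threshold in certain regimes of several Gaussian matrix models. The same factor separates the square integrable and the nondegenerate ranges of Kahane's logarithmic multiplicative chaos (10). The closest general converse that we know is due to Shamov (11). He showed that if a randomly shifted Gaussian measure is absolutely continuous, then the inner product of two independent shifts has polynomial moments after an equivalent change of the mixing law. The second moment method requires an exponential moment.

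In this paper, we prove the exponential converse, with the optimal constant, for all mixtures of product measures whose one-observation likelihood ratios are at most $B$ (Theorem 1 and Proposition 1). The second moment method loses at most a factor arbitrarily close to $1/c_B$ in the sample size, and $1/c_B\to2$ as $B\to1$. The proof passes from total variation to relative entropy, exchanges the sample for one Gaussian observation, and then uses Ehrhard's inequality. We apply the theorem to goodness-of-fit testing, to two-sample testing and to the BTKE.

Throughout the paper, TV is total variation distance and KL is relative entropy. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\xi$ for an independent vector with law $\gamma$, $\Phi$ for the standard normal CDF, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The constant $C$ may change from line to line.

## Materials and Methods

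### Simulated samples and the overlap of two estimates

Let $P$ be the true distribution on a standard Borel space, such as $(0,1)$. Let $\theta$, with law $\nu$, denote the training sample together with any randomization, and let $Q_\theta$ be the estimated distribution. The origin of $\theta$ plays no role in this section, so $\nu$ may equally be a prior. We make two assumptions.

**Assumption 1.** $Q_\theta$ has a density $\ell_\theta(x)$ with respect to $P$, jointly measurable in $(\theta,x)$.

**Assumption 2.** There is a constant $B>1$ such that $\ell_\theta\le B$.

The law of $k$ simulated points, its density with respect to $P^k$, and its error are

$$M_k=\int Q_\theta^k\,d\nu,\qquad L_k=\int\prod_{i=1}^k\ell_\theta(x_i)\,d\nu,\qquad \Delta_k=\mathrm{TV}(M_k,P^k).$$

Note that $\Delta_k$ is nondecreasing in $k$. Put $u_\theta=\ell_\theta-1\in L^2(P)$. The *overlap* of two estimates is

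$$R(\theta,\theta')=\langle u_\theta,u_{\theta'}\rangle .$$

For estimates $\hat f_1,\hat f_2$ of a density $f$, it equals $\int(\hat f_1-f)(\hat f_2-f)/f$. For an event $G$ with $\nu(G)>0$, write $\nu_G=\nu(\cdot\mid G)$ and

$$\mathcal E_G(s)=\iint e^{sR}\,d\nu_G\,d\nu_G,\qquad \Sigma_G=\int u_\theta\otimes u_\theta\,d\nu_G .$$

All moments $\iint R^j\,d\nu_G\,d\nu_G=\|\int u_\theta^{\otimes j}d\nu_G\|^2$ are nonnegative, and the second is $\|\Sigma_G\|_{HS}^2$. The exponential series and Jensen's inequality therefore give, for $0<s'\le s$,

$$1\le\mathcal E_G(s')\le\mathcal E_G(s)^{s'/s},\qquad \|\Sigma_G\|_{HS}\le\sqrt{2\mathcal E_G(s)}\,/s. \tag{1}$$

The next lemma is the classical method (7).

**Lemma 1 (Second moment bound).** Under Assumption 1,

$$\Delta_k\le\nu(G^c)+\tfrac12\sqrt{\mathcal E_G(k)-1},\qquad 1-\Delta_k\ge\frac{\nu(G)}{1+\mathcal E_G(k)} .$$

**Proof.** Let $L$ be the density of the mixture over $\nu_G$. By Fubini's theorem,

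$$\int L^2dP^k=\iint(1+R)^k\,d\nu_G\,d\nu_G\le\mathcal E_G(k).$$

The first bound follows from the triangle and Cauchy–Schwarz inequalities. For the second, use $L_k\ge\nu(G)L$ and

$$1=\Big(\int L\,dP^k\Big)^2\le\int\min(L,1)\,dP^k\int L\max(L,1)\,dP^k. \qquad\square$$

### A converse to the second moment bound

In this section, we show that Lemma 1 can be reversed. Let

$$\varphi(x)=x\log x-x+1,\qquad c_B=\frac{\varphi(B)}{(B-1)^2}.$$

The ratio $\varphi(x)/(x-1)^2=\int_0^1(1-r)\{1+r(x-1)\}^{-1}dr$ decreases in $x$, and $x\log^2x/\varphi(x)$ extends continuously to $[0,B]$. Hence there is a finite $A_B$ such that

$$\varphi(x)\ge c_B(x-1)^2,\qquad x\log^2x\le A_B\varphi(x)\qquad(0\le x\le B). \tag{2}$$

The first step is a differential inequality of the kind used to prove sharp thresholds.

**Lemma 2 (From total variation to entropy).** Under Assumptions 1 and 2, suppose that $\Delta_m\le\varepsilon$. Let $K>1$ and $0<\rho<1$ satisfy $\delta_1:=\varepsilon K/\{\rho(K-1)\}<1$. Then there is an event $G$ with $\nu(G)\ge1-\delta_1$ such that $D_k=\mathrm{KL}(\int Q_\theta^k\,d\nu_G\,\|\,P^k)$ satisfies

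$$D_j\le\log\frac K{1-\delta_1}+\frac{A_B\,\rho}{1-\rho}\cdot\frac m{m-j},\qquad 0\le j<m .$$

**Proof.** Let $A=\{\max_{k\le m}L_k\le K\}$. Splitting $A^c$ according to the first $k$ with $L_k>K$ gives $M_m(A^c)\ge KP^m(A^c)$. Since $M_m(A^c)-P^m(A^c)\le\varepsilon$, we obtain $M_m(A^c)\le\varepsilon K/(K-1)$. By Markov's inequality, $G=\{\theta:Q_\theta^m(A^c)\le\rho\}$ has probability at least $1-\delta_1$.

Draw $\theta$ from $\nu_G$ and then $X_1,X_2,\dots$ from $Q_\theta$. Let $Z_k$ be the logarithm of the mixture density at $(X_1,\dots,X_k)$, so that $EZ_k=D_k$. If $\bar\ell=E(\ell_\theta\mid X_1,\dots,X_{k-1})$, then $X_k$ has conditional density $\bar\ell$ and $Z_k-Z_{k-1}=\log\bar\ell(X_k)$. Thus

$$D_k-D_{k-1}=E\int\varphi(\bar\ell)\,dP\in[0,\log B], \tag{3}$$

and Eq. (2) gives $E(Z_k-Z_{k-1})^2\le A_B(D_k-D_{k-1})$. In particular, $Z_k$ is square integrable.

The Efron–Stein inequality (12) bounds the variance of a function $Z$ of independent variables by $\sum_iE(Z-Z^{(i)})^2$, where $Z^{(i)}$ is any function that omits the $i$th variable. Applying it given $\theta$ and using symmetry, we have

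$$E\,\mathrm{Var}(Z_k\mid\theta)\le kA_B(D_k-D_{k-1}).$$

Put $t_0=\log\{K/(1-\delta_1)\}$. For $\theta\in G$ and $k\le m$, the event $Z_k\le t_0$ has conditional probability at least $1-\rho$. By Cantelli's inequality,

$$E(Z_k\mid\theta)\le t_0+\{\rho\,\mathrm{Var}(Z_k\mid\theta)/(1-\rho)\}^{1/2}.$$

With $y_k=D_k-t_0$ and $\beta=A_B\rho/(1-\rho)$, averaging over $\theta$ gives $y_k\le\{\beta m(y_k-y_{k-1})\}^{1/2}$.

There is nothing to prove if $y_j\le0$. Otherwise, for $j<k\le m$,

$$\frac1{y_{k-1}}-\frac1{y_k}\ge\frac{y_k-y_{k-1}}{y_k^2}\ge\frac1{\beta m}.$$

Summing over $k$ yields $1/y_j\ge(m-j)/(\beta m)$. $\square$

Next, we exchange the observations gradually for a Gaussian one. The constant $c_B$ enters at this step.

**Lemma 3 (Gaussian comparison).** Under Assumptions 1 and 2, let $D_k=\mathrm{KL}(M_k\|P^k)$. Let $v_\theta\in\mathbb R^d$ be the coordinates of $u_\theta$ along $d$ orthonormal functions, and let $N_s$ be Poisson with mean $s$. Then

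$$\mathrm{KL}\big(\mathrm{Law}(\sqrt{2c_Bs}\,v_\theta+\xi)\,\big\|\,\gamma\big)\le ED_{N_s}.$$

**Proof.** Given $\theta$, draw $X_1,\dots,X_k$ from $Q_\theta$ and put $Y=\sqrt t\,v_\theta+\xi$. Let $D(k,t)$ be the relative entropy of the law of $(X_1,\dots,X_k,Y)$ with respect to $P^k\otimes\gamma$. Let $\bar\ell$ and $\bar v$ be the conditional means of $\ell_\theta$ and $v_\theta$ given these variables. The chain rule gives

$$D(k+1,t)-D(k,t)=E\int\varphi(\bar\ell)\,dP,$$

$$D(k,t)=D_k+\tfrac t2E|v_\theta|^2-I(v_\theta;Y\mid X_1,\dots,X_k),$$

where $I$ denotes mutual information.

For a bounded vector $v$, the function $I(v;\sqrt t\,v+\xi)$ has the continuous derivative $\frac12E|v-E(v\mid\sqrt t\,v+\xi)|^2$ in $t$ (Guo, Shamai and Verdú (13)). Applying this conditionally gives $\partial_tD(k,t)=\frac12E|\bar v|^2$. By Bessel's inequality $|\bar v|\le\|\bar\ell-1\|$, so Eq. (2) implies

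$$D(k+1,t)-D(k,t)\ge2c_B\,\partial_tD(k,t).$$

Both sides are bounded uniformly in $(k,t)$ and continuous in $t$. Hence $\Gamma(s,t)=ED(N_s,t)$ is continuously differentiable, and

$$\partial_s\Gamma=E\{D(N_s+1,t)-D(N_s,t)\}\ge2c_B\,\partial_t\Gamma .$$

Therefore $r\mapsto\Gamma(s-r,2c_Br)$ is nonincreasing on $[0,s]$, and $\Gamma(0,2c_Bs)\le\Gamma(s,0)$. $\square$

The density of a Gaussian mixture with respect to $\gamma$ is log-convex. We exploit this through the convex rearrangement that follows from Ehrhard's inequality (14). For other uses of Gaussian convexity in lower tail and moment bounds, see Paouris and Valettas (15) and Chen (16).

**Lemma 4 (Log-convex densities).** For each $p>1$ there is a constant $C_p$, independent of $d$, with the following property. Let $M$ be a probability measure with positive log-convex density $L$ with respect to $\gamma$. If $M(L\le K)\ge1/2$, then

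$$M(S)\ge K^{-p}/C_p\quad\text{whenever }\gamma(S)\ge1/2 .$$

**Proof.** Ehrhard's inequality states that, for nonempty convex sets $A_0,A_1$ and $0<r<1$,

$$\Phi^{-1}\big(\gamma((1-r)A_0+rA_1)\big)\ge(1-r)\Phi^{-1}(\gamma(A_0))+r\Phi^{-1}(\gamma(A_1)).$$

Applied to the sublevel sets of $\log L$, it shows that the finite function

$$\psi(z)=\inf\{t:\gamma(\log L\le t)\ge\Phi(z)\}$$

is convex. Under $\gamma$, $\log L$ has the law of $\psi(Z)$ with $Z$ standard normal. Put $g(z)=z^2/2-\psi(z)$. The hypothesis becomes

$$(2\pi)^{-1/2}\int_{\{\psi\le\log K\}}e^{-g(z)}dz\ge\tfrac12 .$$

Choose $0<\zeta<1$ with $(1+5\zeta)/(1-\zeta^2)\le p$, and put $c_0=\log(2/\zeta)$. Comparing the integrand with half the $N(0,\zeta^{-2})$ density, we find a point $z$ with $\psi(z)\le\log K$ and $g(z)\le\zeta^2z^2/2+c_0$. In particular,

$$(1-\zeta^2)z^2/2-c_0\le\psi(z)\le\log K. \tag{4}$$

Let $\sigma$ be a subgradient of $\psi$ at $z$. Then

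$$1=Ee^{\psi(Z)}\ge Ee^{\psi(z)+\sigma(Z-z)}=e^{(\sigma-z)^2/2-g(z)},$$

so $|\sigma|\le(1+\zeta)|z|+\sqrt{2c_0}$. Use the same supporting line at $-1$, and bound the terms linear in $|z|$ by $\zeta z^2+C$. By Eq. (4),

$$\psi(-1)\ge\psi(z)-|\sigma|(|z|+1)\ge-(1+5\zeta)z^2/2-C\ge-p(\log K+c_0)-C,$$

where $C$ depends only on $\zeta$. Finally, $\gamma(\log L<\psi(-1))\le\Phi(-1)<1/4$, and hence $M(S)\ge e^{\psi(-1)}/4$. $\square$

**Lemma 5 (Gaussian mixtures).** Let $a_\theta$, $\theta\sim\nu$, be a bounded random vector in $\mathbb R^d$ with $\mathrm{KL}(\mathrm{Law}(a_\theta+\xi)\|\gamma)\le D$. For every $K>e$ there is an event $G$ with $\nu(G^c)\le2D/(\log K-1)$ such that

$$\iint_{G\times G}e^{\lambda\langle a_\theta,a_{\theta'}\rangle}d\nu\,d\nu\le C(\lambda,K)\quad\text{for all }0<\lambda<\tfrac12 .$$

**Proof.** Put $\Lambda_a(y)=e^{\langle a,y\rangle-|a|^2/2}$, $L=\int\Lambda_{a_\theta}d\nu$ and $A=\{L\le K\}$. Since $\int\varphi(L)\,d\gamma\le D$, we have $\int_{A^c}L\,d\gamma\le D/(\log K-1)$. By Markov's inequality,

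$$G=\{\theta:\gamma(A-a_\theta)\ge1/2\}$$

has the stated probability.

Define $H(\theta,\theta')=\gamma(A-a_\theta-a_{\theta'})$, which is positive on $G\times G$. The identity $\Lambda_a\Lambda_{a'}=e^{\langle a,a'\rangle}\Lambda_{a+a'}$ gives

$$\iint e^{\langle a_\theta,a_{\theta'}\rangle}H\,d\nu\,d\nu=\int_AL^2d\gamma\le K. \tag{5}$$

It remains to show that $H$ is rarely small. Put $q=\lambda/(1-\lambda)<1$ and choose $1<p<1/q$. Fix $\theta\in G$ and $h>0$, and suppose that $T=\{\theta'\in G:H(\theta,\theta')\le h\}$ has positive probability. Let $M_T$ be the law of $a_{\theta'}+\xi$ when $\theta'\sim\nu_T$.

The density $L_T$ of $M_T$ is log-convex and at most $L/\nu(T)$. Because $T\subset G$,

$$M_T\{L_T\le K/\nu(T)\}\ge M_T(A)\ge1/2 .$$

The set $S=A-a_\theta$ satisfies $\gamma(S)\ge1/2$ and $M_T(S)=\int H(\theta,\theta')\,d\nu_T(\theta')\le h$. Lemma 4 therefore gives

$$\nu(T)\le K(C_ph)^{1/p}.$$

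Since $q<1/p$, integrating this tail bound shows that $\iint_{G\times G}H^{-q}d\nu\,d\nu\le C(\lambda,K)$. By Hölder's inequality and Eq. (5),

$$\iint_{G\times G}e^{\lambda\langle a_\theta,a_{\theta'}\rangle}d\nu\,d\nu\le K^\lambda\Big(\iint_{G\times G}H^{-q}d\nu\,d\nu\Big)^{1-\lambda}. \qquad\square$$

We can now prove the main result.

**Theorem 1 (Converse to the second moment bound).** Suppose that Assumptions 1 and 2 hold, and let $0<c<c_B$.

(a) For $0<\varepsilon<\delta<1$ there is a constant $C=C(B,c,\varepsilon,\delta)$ such that, for every $m\ge1$ with $\Delta_m\le\varepsilon$, some event $G$ satisfies

$$\nu(G)\ge1-\delta,\qquad\mathcal E_G(cm)\le C .$$

(b) Along any sequence of problems with $B$ fixed, $m\to\infty$ and $\Delta_m\to0$, there are events $G$ with $\nu(G)\to1$ and $\mathcal E_G(cm)\to1$.

**Proof.** Choose $0<\eta<1/2$ such that $\lambda:=c/\{2c_B(1-2\eta)\}<1/2$. Put $s=(1-2\eta)m$ and $j=\lfloor(1-\eta)m\rfloor$. Let $v_\theta$ consist of the first $d$ coordinates of $u_\theta$ in an orthonormal basis, and put $a_\theta=\sqrt{2c_Bs}\,v_\theta$.

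By taking $d$ large, we can make the probability of $G_0=\{\|u_\theta\|^2-|v_\theta|^2\le m^{-2}\}$ as close to one as we wish. No constant below depends on $d$. On $G_0\times G_0$,

$$cmR\le\lambda\langle a_\theta,a_{\theta'}\rangle+c/m. \tag{6}$$

Let $G_1$ and $D_k$ be given by Lemma 2. Apply Lemma 3 to $\nu_{G_1}$ and use Eq. (3). For $\theta\sim\nu_{G_1}$, this gives

$$\mathrm{KL}(\mathrm{Law}(a_\theta+\xi)\|\gamma)\le D^*:=D_j+(\log B)\,E(N_s-j)_+ .$$

The Poisson tail bound shows that $E(N_s-j)_+\to0$ as $m\to\infty$, so this term is bounded in $m$. Also $m/(m-j)\le1/\eta$. Let $G_2$ be given by Lemma 5 for $\nu_{G_1}$, and put $G=G_0\cap G_1\cap G_2$.

For (a), take $K$ large and $\rho$ close to one in Lemma 2, so that $\delta_1<\delta$. Then $D^*$ is bounded in terms of $(B,c,\varepsilon,\delta)$. Choose the threshold in Lemma 5 and the dimension $d$ so that $G_2$ and $G_0$ each remove probability at most $(\delta-\delta_1)/2$. Then $\nu(G)\ge1-\delta$, and Lemma 5 with Eq. (6) bounds $\mathcal E_G(cm)$.

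For (b), apply Lemma 2 with $\varepsilon=\Delta_m+1/m$, $K=1+\varepsilon^{1/3}$ and $\rho=\varepsilon^{1/3}$. Then $\delta_1\to0$ and $D^*\to0$. Use the fixed threshold $e^2$ in Lemma 5, and take $\nu(G_0)\to1$. It follows that $\nu(G)\to1$.

Let $L^{(t)}$ be the density of $\sqrt t\,a_\theta+\xi$ with respect to $\gamma$ when $\theta\sim\nu_G$. Pinsker's inequality and $\nu(G)\to1$ give $\|L^{(1)}-1\|_1\to0$. By data processing, $\|L^{(\lambda)}-1\|_1\to0$.

Fix $\lambda<\lambda'<1/2$. Since $\|L^{(t)}\|_2^2=\iint e^{t\langle a_\theta,a_{\theta'}\rangle}d\nu_G\,d\nu_G$, Lemma 5 bounds $\|L^{(\lambda')}\|_2$. Nelson's inequality (17) states that the operator $U_rg(y)=Eg(ry+\sqrt{1-r^2}\,\xi)$ satisfies $\|U_rg\|_{1+r^{-2}}\le\|g\|_2$. As $L^{(\lambda)}=U_rL^{(\lambda')}$ with $r^2=\lambda/\lambda'$, the functions $L^{(\lambda)}$ are bounded in $L^p(\gamma)$ for a fixed $p>2$. Interpolation gives $\|L^{(\lambda)}-1\|_2\to0$, and Eq. (6) completes the proof. $\square$

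A version of Derrida's random energy model (18) shows that the constant cannot be increased, even if $e^{cmR}$ is replaced by the smaller quantity $(1+R)^{cm}$.

**Proposition 1 (Optimality of the constant).** For every $B>1$ and $c>c_B$, there is a sequence of problems satisfying Assumptions 1 and 2, with $P$ uniform on $(0,1)$ and $m\to\infty$, such that

$$\Delta_m\to0\qquad\text{and}\qquad\inf_{G:\,\nu(G)>0}\iint(1+R)^{cm}d\nu_G\,d\nu_G\to\infty .$$

**Proof.** Take $N$ subsets of $(0,1)$ that are independent under $P$ and have probability $w<1/B$. Let $\ell_i$ equal $B$ on the $i$th set and $(1-wB)/(1-w)$ elsewhere, and let $\theta$ be uniform on $\{1,\dots,N\}$. Then

$$h:=\int\ell_i\log\ell_i\,dP=w\varphi(B)+O(w^2),\qquad\chi:=\|u_i\|^2=\frac{w(B-1)^2}{1-w}.$$

Fix $w$ so small that there are numbers $h<r'<r<c\log(1+\chi)$, and put $N=\lceil e^{rm}\rceil$.

Under $P^m$, the products $V_i=\prod_{k\le m}\ell_i(X_k)$ are independent. The variable $V_i1\{V_i\le e^{r'm}\}$ has variance at most $e^{r'm}$. Its mean is $Q_i^m(\log V_i\le r'm)$, which tends to one by the law of large numbers. The average of these $N$ variables thus tends to one in probability, and it is at most $L_m$. Hence $\Delta_m=\int(1-L_m)_+dP^m\to0$.

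For any $G$, two draws from $\nu_G$ coincide with probability at least $1/N$. The double integral is therefore at least $(1+\chi)^{cm}/N\to\infty$. $\square$

**Remark 1 (Role of the bound).** Since $c_B\to0$ as $B\to\infty$, Assumption 2 cannot be dropped. It excludes the ordinary bootstrap for continuous data, but it requires no smoothness and no lower bound on $\ell_\theta$. We make no claim at $c=c_B$.

Define the number of valid points and the overlap scale by

$$W(\varepsilon)=\sup\{m:\Delta_m\le\varepsilon\},\qquad S(\delta)=\sup\{s:\mathcal E_G(s)\le2\text{ for some }G\text{ with }\nu(G)\ge1-\delta\}.$$

**Corollary 1 (Number of valid points).** Under Assumptions 1 and 2, for $0<\delta'<\varepsilon<\delta<1$,

$$(\varepsilon-\delta')^2S(\delta')-1\le W(\varepsilon)\le C(B,\varepsilon,\delta)\,S(\delta).$$

**Proof.** If $\mathcal E_G(s)\le2$ and $k\le(\varepsilon-\delta')^2s$, Eq. (1) gives $\mathcal E_G(k)\le1+(\varepsilon-\delta')^2$. Lemma 1 then gives the lower bound. The upper bound follows from Theorem 1(a) and Eq. (1). $\square$

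## Results and Discussion

### Goodness-of-fit testing

In this section, we regard $\nu$ as a prior. Consider testing $P$ against an arbitrary nonempty family $\mathcal A$ of distributions with $dQ/dP\le B$. Let $\beta_m$ be the infimum, over tests based on $m$ observations, of the type I error plus the largest type II error. Put

$$\mathcal E^*(s)=\inf_\nu\iint e^{sR}\,d\nu\,d\nu,$$

where $\nu$ ranges over finitely supported laws on $\mathcal A$. This quantity depends only on the inner products of the likelihood ratios.

**Corollary 2 (Sample complexity of testing).**

(a) If $m^*=\inf\{m:\beta_m\le1/3\}$ and $s^*=\sup\{s:\mathcal E^*(s)\le2\}$, then

$$s^*\le m^*\le C(B)\,s^*+1 .$$

(b) Along a sequence of problems with $B$ fixed, $\beta_m\to0$ implies $\mathcal E^*(m)\to\infty$. Conversely, $\mathcal E^*(cm)\to\infty$ for some fixed $0<c<c_B$ implies $\beta_m\to0$.

**Proof.** For dominated families, the theorem of Le Cam and Kraft (19) states that $\beta_m=1-\inf_\nu\Delta_m$, the infimum being over finitely supported priors. By Lemma 1 and Eq. (1), $\beta_m\ge1/2$ when $m<s^*$, and $\beta_m\ge1/\{1+\mathcal E^*(m)\}$ always. This proves the first half of each statement.

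If $\beta_m>\beta>0$, some prior has $\Delta_m\le1-\beta$. Its conditional law $\nu_G$ is again a prior on $\mathcal A$, so Theorem 1(a) gives $\mathcal E^*(cm)\le C(B,c,\beta)$. This proves (b). Taking $\beta=1/3$ and using Eq. (1), we get $s^*\ge m/C(B)$ for every $m<m^*$, which proves (a). $\square$

Thus, for these problems, a test exists whenever no prior yields a chi-square lower bound at a proportionally smaller sample size.

### Simulation and two-sample testing

An estimator that produces $m$ valid points may be much farther than $m^{-1/2}$ from the true density. Nevertheless, it can measure distances to that accuracy.

**Corollary 3 (Simulation implies testing).** Let $\mathcal F$ be any class of densities on $(0,1)$ bounded by $B$. Suppose that an estimator based on $n$ observations satisfies Assumptions 1 and 2 and $\Delta_m\le\varepsilon$ at every member of $\mathcal F$. Let $0<\varepsilon<\delta<1/5$. From $2n$ observations of each of $f,g\in\mathcal F$, one can estimate $\|f-g\|_{L^2(0,1)}$ within $C(B,\varepsilon,\delta)/\sqrt m$, with probability at least $1-5\delta$.

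**Proof.** Split the samples to obtain independent estimates $\hat f_1,\hat f_2,\hat g_1,\hat g_2$, and put

$$U=\int(\hat f_1-\hat g_1)(\hat f_2-\hat g_2)\,dx,\qquad r=\|f-g\|_{L^2(0,1)}.$$

Condition each of the four training samples on the event from Theorem 1(a). This discards probability at most $4\delta$ and preserves independence.

The map $u\mapsto fu$ from $L^2(f\,dx)$ to $L^2(dx)$ has norm at most $\sqrt B$, and likewise for $g$. By Eq. (1), the independent errors $z_i=(\hat f_i-f)-(\hat g_i-g)$ have a common second moment operator with Hilbert–Schmidt norm $\tau\le C/m$. Since $U-r^2=\langle f-g,z_1+z_2\rangle+\langle z_1,z_2\rangle$,

$$E(U-r^2)^2\le8r^2\tau+2\tau^2. \tag{7}$$

With conditional probability at least $1-\delta$, we have $|U-r^2|\le C(r/\sqrt m+1/m)$. This implies $|\sqrt{U_+}-r|\le C/\sqrt m$. $\square$

**Proposition 2 (Testing does not imply simulation).** For every $k$ there is a class of densities on $(0,1)$, with values in $[1/2,3/2]$, for which $O(\sqrt k)$ observations suffice to test the equality of two members with any fixed error probability. However, an estimator that satisfies Assumptions 1 and 2 and $\Delta_{2048}\le1/4$ throughout the class needs $n\ge k/8-\log(96B)$ observations.

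**Proof.** By the Varshamov–Gilbert lemma (20), there are $N\ge e^{k/8}$ sign vectors of length $k$ at mutual Hamming distance at least $k/4$. Divide $(0,1/2)$ into $k$ equal cells. Let $h_j$ equal the $i$th sign of the $j$th vector on the left half of cell $i$, and its negative on the right half. Let $r_j$ be the $j$th Rademacher function on $(1/2,1)$. Extend both functions by zero, and put $f_j=1+(h_j+r_j)/2$.

Consider the histogram on the $2k$ half cells and the interval $(1/2,1)$. Its means under distinct members are at squared distance at least $1/8$. Its covariance operator has rank at most $2k+1$ and norm at most $3/(2n)$. Thus Eq. (7) applies to these means with $\tau=O(\sqrt k/n)$, which gives the test.

For an estimator $\hat f$ as in the statement, let $\mathcal L=\{j:\int\hat fr_j\ge1/8\}$. Since $\int\hat f^2\le3B/2$, Bessel's inequality gives $|\mathcal L|\le48B$. Note that $\int f_jr_j=1/4$, and consider the event that the mean of $r_j$ over $m=2048$ points exceeds $3/16$. By Chebyshev's inequality, it has probability at least $7/8$ under $f_j$, and at most $1/8$ under $\hat f$ when $j\notin\mathcal L$.

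Hence $j\in\mathcal L$ with probability at least $1/2$ when the training sample comes from $f_j$. The density of that sample is at most $(3/2)^n$. Summing over $j$ gives $N/2\le48B(3/2)^n$, and the bound follows. $\square$

### An application to simulation by the BTKE

Let $X_1,\dots,X_n$ be independent with density $f$ and CDF $F$, and let $T_x\sim\mathrm{Beta}(x/b+b^2,(1-x)/b+b^2)$. The BTKE of (1) is

$$\hat F(x)=\frac1n\sum_{i=1}^n\Pr(T_x>X_i\mid X_i).$$

The proof below shows that $\hat F$ is nondecreasing. We simulate from the law $Q$ on $[0,1]$ whose CDF equals $\hat F$ on $[0,1)$.

**Proposition 3 (Critical size for the BTKE).** Let $f$ be positive, nonconstant and twice continuously differentiable on $[0,1]$. Let $b=n^{-\alpha}$ with $0<\alpha<1$, and put

$$m_n=\min(b^{-2},\,nb^{1/4}).$$

Then $\Delta_m\to0$ if $m/m_n\to0$, and $\Delta_m\to1$ if $m/m_n\to\infty$.

**Proof.** *The density.* We have $\hat F'(x)=\hat f(x)=n^{-1}\sum_i\kappa_x(X_i)$, where

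$$\kappa_x(y)=b^{-1}\mathrm{Cov}\big(\mathrm{logit}\,T_x,\,1\{T_x>y\}\big)$$

is nonnegative and unimodal in $y$. The logit of a $\mathrm{Beta}(p,q)$ variable has variance at most $p^{-1}+p^{-2}+q^{-1}+q^{-2}$. Hence

$$\sup_y\kappa_x(y)\le(bz)^{-1/2}+z^{-1},\qquad z=\min(x,1-x). \tag{8}$$

The moments $ET_x^{j+1}=\prod_{i=0}^j(x+b^3+ib)/(1+2b^3+ib)$ give

$$\int y^j\kappa_x(y)\,dy=\frac{\partial_xET_x^{j+1}}{j+1}=x^j+O(b),\qquad j=0,1,2.$$

By Taylor's theorem, $E\hat f=f+O(b)$ uniformly.

*The endpoints.* Put $x_0=(\log n)/n$, $J=[x_0,1-x_0]$ and $w=Q(J^c)$. Since $E\hat F(x)=EF(T_x)$, we have $Ew=O(x_0+b^3)=o(1/m_n)$. By monotonicity of $\Delta_m$, we may assume that $mEw\to0$. We may then replace $Q$ by the law with $P$-density $\ell=(\hat f/f)1_J+w$, which changes $\Delta_m$ by at most $mEw$.

This $\ell$ is an average of $n$ independent and identically distributed densities $\ell^{(i)}$ with uniformly bounded mean. By Jensen's inequality,

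$$E\langle g,\ell^{(1)}\rangle^2\le C\|g\|^2\qquad(g\in L^2(P)). \tag{9}$$

With $u=\ell-1$ and $\bar u=Eu$, the bias bound and Eq. (8) give

$$\|\bar u\|^2=O(b^2+x_0)=O(1/m_n),\qquad E\|u\|^2=\|\bar u\|^2+O(b^{-1/2}/n)=O(n/m_n^2).$$

Chernoff's bound on cells of length $x_0$ shows that, with probability tending to one, every interval $I$ contains at most $Cn(|I|+x_0)$ observations. The upper level sets of $\kappa_x$ are intervals. Integrating over them gives $\hat f(x)\le C(1+x_0\sup\kappa_x)=O(1)$ on $J$. Thus $\ell\le B$ with probability tending to one, for a fixed $B$.

*Small samples.* Suppose that $\omega=(m_n/m)^{1/2}\to\infty$. By Eq. (9) and the moment bounds above, the event

$$G=\{\ell\le B,\ \|u\|^2\le\omega n/m_n^2,\ \langle u,\bar u\rangle\le\omega/m_n\}$$

has probability tending to one. Given a training sample in $G$, its overlap with an independent copy is an average of $n$ independent variables. They are bounded by $B$, and have mean $\langle u,\bar u\rangle$ and second moment at most $C\|u\|^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get

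$$E(e^{mR}\mid u)\le\exp\{m\langle u,\bar u\rangle+Cm^2\|u\|^2/n\}\le\exp(\omega^{-1}+C\omega^{-3}).$$

So $\mathcal E_G(m)\to1$, and Lemma 1 gives $\Delta_m\to0$.

*Large samples.* Suppose that $m/m_n\to\infty$ but $\Delta_m$ stays away from one along a subsequence. Condition on $\ell\le B$. Theorem 1(a) and Eq. (1) give events $G$, with probability bounded below, such that every deterministic orthogonal projection $\Pi$ of rank $k$ satisfies

$$E(\|\Pi u\|^2\mid G)\le\sqrt k\,\|\Sigma_G\|_{HS}\le C\sqrt k/m .$$

For a contradiction, it suffices to find $\Pi$ with $\|\Pi u\|^2\ge\sqrt k/(Cm_n)$ with probability tending to one.

If $\alpha\le4/9$, then $m_n=b^{-2}$ and $n^{-1/2}=o(b)$. Choose $x\in(0,1)$ with $f'(x)\ne0$. A Taylor expansion of $EF(T_x)$ gives

$$\langle u,1_{(0,x]}\rangle=\tfrac b2x(1-x)f'(x)+o_P(b).$$

The rank one projection onto $1_{(0,x]}$ therefore suffices.

If $\alpha>4/9$, then $m_n=nb^{1/4}$. Let $\Pi$ project onto functions that are constant on $k=\lfloor b^{-1/2}/10\rfloor$ equal cells. For large $n$, $E(T_x-x)^2\le b$. By Chebyshev's inequality, if $X_1$ lies in the middle third of an interior cell, then $\ell^{(1)}$ gives that cell mass at least $1/2$.

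Consequently, the centered vectors $V_i=\Pi(\ell^{(i)}-E\ell)$ satisfy $E\|V_i\|^2\ge k/C$ and $\|V_i\|^2\le Ck$. By Eq. (9), their covariance operator has bounded norm. If $\bar V$ is their average, then $n\|\bar V\|^2$ has mean at least $k/C$ and variance $O(k^2/n+k)=o(k^2)$.

Now $\Pi u=\Pi\bar u+\bar V$. Discarding the single direction of $\Pi\bar u$ gives $\|\Pi u\|^2\ge\|\bar V\|^2-O_P(1/n)$. Hence $\|\Pi u\|^2\ge k/(Cn)$ with probability tending to one. Since $k/n$ has the order of $\sqrt k/m_n$, the proof is complete. $\square$

The bandwidth $b=n^{-2/3}$, which has the optimal order for estimating the CDF, gives the critical size $n^{5/6}$. The best exponent for simulation is $\alpha=4/9$, which gives $n^{8/9}$. Under the conditions of Proposition 3, a simulated sample as large as the original one is asymptotically distinguishable from real data. This is compatible with the numerical gains in (1), which concern one particular downstream estimator, but those gains cannot be explained by treating the simulated points as a larger real sample.

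## References

1. Mansouri B, Rastin A, Mombeni HA. Beta kernel estimator for a cumulative distribution function with bounded support. Journal of Sciences, Islamic Republic of Iran. 2023;34(4):349-61.
2. Dale R, Rodu J, Baiocchi M. Synthetic data, information, and prior knowledge: why synthetic data augmentation to boost sample doesn't work for statistical inference. arXiv:2603.18345. 2026.
3. Le Cam L. On the information contained in additional observations. Annals of Statistics. 1974;2(4):630-49.
4. Mammen E. The statistical information contained in additional observations. Annals of Statistics. 1986;14(2):665-78.
5. Axelrod B, Garg S, Sharan V, Valiant G. Sample amplification: increasing dataset size even when learning is impossible. International Conference on Machine Learning. 2020. arXiv:1904.12053.
6. Axelrod B, Garg S, Han Y, Sharan V, Valiant G. On the statistical complexity of sample amplification. Annals of Statistics. 2024;52(6). arXiv:2201.04315.
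7. Ingster YI, Suslina IA. Nonparametric goodness-of-fit testing under Gaussian models. Springer; 2003.
8. Addario-Berry L, Broutin N, Devroye L, Lugosi G. On combinatorial testing problems. Annals of Statistics. 2010;38(5):3063-92.
9. Banks J, Moore C, Vershynin R, Verzelen N, Xu J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Transactions on Information Theory. 2018;64(7):4872-94.
10. Kahane JP. Sur le chaos multiplicatif. Annales des Sciences Mathématiques du Québec. 1985;9(2):105-50.
11. Shamov A. On Gaussian multiplicative chaos. Journal of Functional Analysis. 2016;270(9):3224-61.
12. Boucheron S, Lugosi G, Massart P. Concentration inequalities. Oxford University Press; 2013.
13. Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory. 2005;51(4):1261-82.
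14. Ehrhard A. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica. 1983;53:281-301.
15. Paouris G, Valettas P. A Gaussian small deviation inequality for convex functions. Annals of Probability. 2018;46(3):1441-54.
16. Chen WK. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint. 2023.
17. Nelson E. The free Markoff field. Journal of Functional Analysis. 1973;12:211-27.
18. Derrida B. Random-energy model: an exactly solvable model of disordered systems. Physical Review B. 1981;24(5):2613-26.
19. Kraft C. Some conditions for consistency and uniform consistency of statistical procedures. University of California Publications in Statistics. 1955;2:125-42.
20. Massart P. Concentration inequalities and model selection. Springer; 2007.
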